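# The Cost of Descent on Steep Functions: Near-Stationarity and Polyak–Łojasiewicz Minimization without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Approaching a point where a 1-Lipschitz function has a subgradient of norm at most $\varepsilon$ is known to take exponentially many queries when $\varepsilon$ is a small constant. We prove that this holds for every $\varepsilon<1$, even for infinitely differentiable functions and randomized algorithms. For $\varepsilon=1-\eta$ in dimension $d$, the complexity is $\exp\big(d\,e^{-\Theta(1/\sqrt\eta)}\big)$ as $\eta\to0$, up to absolute factors. The same formula governs global minimization under lower and upper Polyak–Łojasiewicz conditions with condition number $1+\eta$. Both problems therefore pass from a bounded to a superpolynomial number of queries when $\eta$ is of order $1/\log^2d$. The lower bound nests localized perturbations that rotate the gradient and almost preserve its norm. The upper bound is attained by a weighted gradient sampling method. We also show that exhaustive search is essentially optimal for small $\varepsilon$ and for large condition numbers.

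## 1 Introduction

Local optimization methods rely on the principle that a large gradient allows progress. When the gradient is Lipschitz, this principle is quantitative: gradient descent (GD) finds small gradients at a dimension-free rate, and converges linearly under the Polyak–Łojasiewicz (PL) inequality [18, 14].

Kornowski and Shamir [15] showed that the principle can fail without smoothness. They construct a Lipschitz function with a hidden descent channel, on which any algorithm needs $e^{\Omega(d)}$ queries to come near a point with a small subgradient. Their tolerance is a sufficiently small constant, and the gradient norm of their function varies by a sizeable factor. This leaves the most favorable case undecided. Suppose that the gradient norm lies between $1-\eta$ and $1$ throughout a ball. Steepest descent curves are then almost straight, and the function is almost affine at every scale. Can an algorithm make progress on such a function?

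In this paper we answer this question and relate it to a condition number of Guille-Escuret, Goujaud, Girotti and Mitliagkas [8]. They pair each lower condition on an objective with an upper condition, and observe that a localized perturbation can create arbitrarily large curvature while barely moving the resulting constants. For the pair of PL conditions, the condition number measures how much the gradient norm of $\sqrt{f-f^*}$ varies. Since curvature does not enter this number, we can insert exponentially many perturbations, each inside the previous one, and pay for only one of them.

This gives an exponential lower bound for every fixed $\eta>0$ (Section 4). We then show that directions of descent can only turn slowly from one scale to the next, and derive an algorithm with the same form of dependence on $d$ and $\eta$ (Section 5). Section 6 collects the resulting complexities.

## 2 Related Work

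The closest result is the lower bound of [15] described above. Near-stationary points can be found efficiently under weak convexity [5]. The weaker notion of Goldstein stationarity admits dimension-free randomized algorithms [21, 6], but no deterministic ones [12, 19]. We extend the range of [15] to all $\varepsilon<1$ and bound the exponent from both sides. Our construction for small $\varepsilon$ refines their hidden channel. The construction for $\varepsilon$ near $1$ is of a different kind.

For PL functions with a Lipschitz gradient, GD is optimal up to constants [20]; see [16] for other Łojasiewicz exponents. These bounds are polynomial in the smoothness constant. The upper PL condition appears as *weak smoothness* in [10]. In [8], the two PL conditions give a linear rate for GD when star-convexity is added. Tight dimension-free bounds are known for the restricted secant inequality with an upper error bound [9], and for convexity with upper quadratic growth [7]. To the best of our knowledge, no earlier work treats dimension dependence near condition number $1$.

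Several of our tools are classical. Slow spirals and rigidity across scales go back to John [11], and a factor $\log d$ is known to govern the distance from almost isometries to isometries [17, 13]. Adding finer and finer oscillations under a first-order constraint is in the spirit of Nash's $C^1$ embeddings. Revealing one hidden layer per query is the usual chain argument [3]. Our algorithm combines gradient sampling [2] with the local entropy smoothing of [4].

## 3 Setup and notation

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$, $\mathcal B(x,r)$ for the closed ball, and $\partial g$ for the Clarke subdifferential. Throughout, $d\ge2$ and $C$ denotes an absolute constant.

**Definition 3.1 (Near-stationarity).** A point $y$ is *$\varepsilon$-stationary* for $g$ if $\partial g(y)$ contains a vector of norm at most $\varepsilon$. The *stationarity problem* is to output a point within distance $1/2$ of an $\varepsilon$-stationary point, given that $g$ is 1-Lipschitz and $g(0)-\inf g\le2$.

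**Definition 3.2 (Lower and upper PL conditions [8]).** A function $f\in C^1(\mathbb R^d)$ with minimum $f^*$ belongs to $\mathrm{PL}^-(\mu)\cap\mathrm{PL}^+(L)$ if
$$\mu\,(f(x)-f^*)\le\tfrac12\|\nabla f(x)\|^2\le L\,(f(x)-f^*)\qquad\forall x\in\mathbb R^d .$$
The condition number is $\kappa=L/\mu$. The *PL problem* is to output $\hat x$ with $f(\hat x)-f^*\le\frac12(f(0)-f^*)$, given $\mu$ and $L$.

A query returns the value of the objective and, where it exists, its gradient. We denote by $N_{\rm st}(d,\varepsilon)$ and $N_{\rm PL}(d,\kappa)$ the least number of queries with which a randomized algorithm solves every instance of the respective problem with probability at least $1/2$.

Our lower bounds hold for any *local oracle*, that is, any oracle giving the same answer at $x$ for functions that agree near $x$. This includes derivatives of all orders.

**Remark 3.3.** The two problems are linked by
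$$F=\sqrt{2(f-f^*)/L}.$$
Under Definition 3.2, $F$ is 1-Lipschitz and $\kappa^{-1/2}\le\|\nabla F\|\le1$ wherever $F>0$.

## 4 Lower bounds for steep functions

Proofs for this section are in Appendices A and B.

### 4.1 Rotating a gradient

Our basic perturbation replaces a function $A$ by a function $B$ in the region where a third function $p$ is small.

**Lemma 4.1.** *Let $0<\omega\le1/2$, $b>0$ and $K=6e^{2/\omega}/\omega$. There is a $C^\infty$ function $\theta_b$ on $\{(A,B,p)\in\mathbb R^3:p>\sqrt{A^2+B^2}\}$ with the following property. Let $A,B,p\in C^\infty(\mathbb R^d)$ satisfy $p>\sqrt{A^2+B^2}$, and put*
$$\theta=\theta_b(A,B,p),\qquad S=A\cos\theta+B\sin\theta .$$
*Then:*

1. *$S=B$ where $p\le5b$, and $S=A$ where $p\ge Kb$.*
2. *At every point, $\nabla S=c_1\nabla A+c_2\nabla B+E$, with $1\le c_1^2+c_2^2\le1+4\omega^2$ and $\|E\|\le\omega^2\|\nabla p\|$.*

If $\nabla A$ and $\nabla B$ are orthonormal, the gradient turns by a right angle while its norm changes by only $O(\omega^2)$. This second-order error is the source of the square root in our exponents.

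### 4.2 Condition numbers close to one

We start from the quadratic $\frac12(1+\|x\|^2)-\langle u,x\rangle$, where $u$ is an unknown unit vector. In high dimension, $\langle u,x\rangle$ is small at any bounded point chosen without knowledge of $u$. Where it is small, Lemma 4.1 replaces it by an independent oscillating function. That function is in turn small at uninformed points, so it can be replaced as well.

The transition regions are disjoint, so their errors do not add up. An algorithm has to uncover the layers one at a time.

**Theorem 4.2.** *For every $0<\eta<1$,*
$$N_{\rm st}(d,1-\eta),\ N_{\rm PL}(d,1+\eta)\ \ge\ \tfrac16\exp\!\big(d\,e^{-200/\sqrt\eta}\big)-1 .$$
*The hard instances are $C^\infty$. For the PL problem, they have a unique minimizer and $f^*=0$.*

For deterministic algorithms, the construction gives a bound that does not weaken as $\eta\to0$.

**Proposition 4.3.** *Let $0<\eta<1$ and $d\ge2N+3$. No deterministic algorithm with $N$ queries solves the stationarity problem with $\varepsilon=1-\eta$, or the PL problem with $\kappa=1+\eta$.*

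### 4.3 Large condition numbers

At the other end of the range, we use a thin channel whose direction is drawn afresh at each scale.

**Theorem 4.4.** *For $0<\varepsilon\le1/18$,*
$$N_{\rm st}(d,\varepsilon),\ N_{\rm PL}(d,\varepsilon^{-2})\ \ge\ \tfrac12\,(9\varepsilon)^{-(d-1)} .$$

## 5 Descent by weighted gradient sampling

On the instances of Theorem 4.2, the gradient at a typical point says nothing about $u$. Useful gradients are found at points with unusually low values. We therefore sample many points and give more weight to the low ones.

**Definition 5.1 (Weighted step).** Given $r>0$ and $0<\sigma\le1/4200$, set
$$t=e^{-1/(160\sigma)},\qquad h=\frac{2^{-14}r}{\sqrt d},\qquad \beta=2^{18}t\sqrt d,\qquad n=\lceil256\,e^{td}\rceil .$$
Draw $y_1,\dots,y_n$ independently from $\mathcal N(x,h^2I)$, and let
$$x^+=x-r\,\widehat G,\qquad \widehat G=\frac{\sum_ie^{-\beta g(y_i)/h}\,\nabla g(y_i)}{\sum_ie^{-\beta g(y_i)/h}} .$$
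For Lipschitz $g$, these gradients exist almost surely.

**Proposition 5.2.** *Let $g$ be 1-Lipschitz, and suppose that all its subgradients on $\mathcal B(x,3r/2)$ have norm at least $\sqrt{1-\sigma^2}$. Then $\mathbb E\,g(x^+)\le g(x)-r/5$.*

The reason is that a direction of descent turns by $O(\sigma)$ when the scale changes by a constant factor. A single direction thus works from scale $r$ down to scale $tr$, and $e^{O(t^2d)}$ samples suffice to detect it.

**Theorem 5.3.** *For $0<\eta\le1/2$,*
$$N_{\rm st}(d,1-\eta),\ N_{\rm PL}(d,1+\eta)\ \le\ C\exp\!\big(C\,d\,e^{-1/(1000\sqrt\eta)}\big).$$
*For $0<\varepsilon<1$,*
$$N_{\rm st}(d,\varepsilon),\ N_{\rm PL}(d,\varepsilon^{-2})\ \le\ C\,(5/\varepsilon)^{d+2}.$$
*The PL algorithms do not use $f^*$. They reach relative accuracy $\delta\le1/2$ with $O(\log(1/\delta))$ times as many queries.*

*Proof.* See Appendix C, which also proves Proposition 5.2.

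## 6 Oracle complexity

Table 1 combines Theorems 4.2, 4.4 and 5.3. Its first two rows place the transition at $\eta\asymp1/\log^2d$.

| Regime | Randomized complexity of both problems |
|---|---|
| $\sqrt\eta\,\log d\le10^{-3}$ | at most $C$ |
| $\sqrt\eta\,\log d\ge400$ | at least $\frac16e^{\sqrt d}-1$ |
| $\eta$ small and fixed, $d\to\infty$ | $\exp\big(d\,e^{-\Theta(1/\sqrt\eta)}\big)$ |
| $\varepsilon=\kappa^{-1/2}\le1/18$ | between $\frac12(9\varepsilon)^{1-d}$ and $C(5/\varepsilon)^{d+2}$ |

*Table 1: In the first three rows, $\varepsilon=1-\eta$ or $\kappa=1+\eta$, with $\eta\le1/2$.*

Randomization is essential in the first row, where deterministic algorithms need at least $d/2-1$ queries by Proposition 4.3.

## 7 Discussion

The rate of GD under $\mathrm{PL}^-\cap\mathrm{PL}^+$ in [8] assumes star-convexity. Theorem 4.2 shows that without an additional assumption, no algorithm has a dimension-free rate for any $\kappa>1$.

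This is consistent with the continuity results of [8]. If the star norm $\sup_{x\ne u}\|\nabla h(x)\|/\|x-u\|$ is less than $1$, a unit gradient step on $\frac12\|x-u\|^2+h(x)$ contracts the distance to $u$. Our perturbations have the localization and large curvature of theirs, but they change the direction of the gradient and are not small in that norm.

Our results have two limitations. The numerical constants are far apart, so Theorem 4.2 is an asymptotic statement and does not locate the transition exactly. Also, the finest scale of its hard instances is exponentially small in the number of queries. Their smoothness constant must grow with that number, since GD would otherwise succeed, but we do not know whether polynomial growth suffices.

## 8 Conclusion

We have determined the form of the dimension dependence for approaching approximately stationary points, and for minimization under two-sided PL conditions. A gradient of almost constant norm does not make descent tractable: its norm must be constant up to a relative error of order $1/\log^2d$. Below this threshold, a randomized method needs a number of queries that is independent of the dimension. The exact constant in the threshold remains open.

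## Appendix A. Condition numbers close to one

### Proof of Lemma 4.1

Fix a $C^\infty$ function $\Theta:\mathbb R\to[0,\pi/2]$ with $|\Theta'|\le\omega$, equal to $\pi/2$ on $(-\infty,\log6]$ and to $0$ on $[\log6+2/\omega,\infty)$. Write
$$S=A\cos\theta+B\sin\theta,\qquad W=B\cos\theta-A\sin\theta,\qquad \rho^2=W^2+\omega^2p^2 .$$
We define $\theta=\theta_b(A,B,p)$ by the equation
$$\theta=\Theta\big(\log(\rho/b)\big).\tag{1}$$
The derivative of the right-hand side in $\theta$ is $-\Theta'WS/\rho^2$. Since $|S|\le p$, its absolute value is at most $\omega p|W|/\rho^2\le1/2$. Hence (1) has a unique solution, which is $C^\infty$ by the implicit function theorem.

We have $\omega p\le\rho\le6p/5$. Thus $p\le5b$ gives $\theta=\pi/2$, and $p\ge Kb$ gives $\theta=0$. This proves the first claim.

Let $m=\cos\theta\,\nabla A+\sin\theta\,\nabla B$ and $m'=\cos\theta\,\nabla B-\sin\theta\,\nabla A$. Then $\nabla S=m+W\nabla\theta$ and $\nabla W=m'-S\nabla\theta$. Differentiating (1) gives
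$$\nabla\theta=\lambda\,\frac{Wm'+\omega^2p\nabla p}{\rho^2},\qquad \lambda=\frac{\Theta'}{1+\Theta'WS/\rho^2},\qquad|\lambda|\le2\omega .$$
So $\nabla S=m+am'+E$, where $a=\lambda W^2/\rho^2$ and $E=\lambda\omega^2pW\rho^{-2}\nabla p$. We have $|a|\le2\omega$ and $\|E\|\le\omega^2\|\nabla p\|$. Finally, $m+am'=c_1\nabla A+c_2\nabla B$ with $c_1^2+c_2^2=1+a^2$. ∎

### The construction

Fix $\eta\in(0,1)$ and an integer $J\ge1$. Set
$$\omega=\sqrt{\eta/300},\quad K=\frac{6e^{2/\omega}}{\omega},\quad R=\omega^{-2},\quad \tau=\frac{\omega^2}{4K^2},\quad r_j=\frac{2R}{(4K)^j},\quad b_j=\tau r_{j-1}.$$
For $j\ge1$, these satisfy
$$r_j\le1,\qquad b_j=4Kb_{j+1},\qquad Kb_j=\omega^2r_j.\tag{2}$$

Let $z_0(x)=\langle u,x\rangle$ with $\|u\|=1$. Let $z_1,\dots,z_J$ be any $C^\infty$ functions with
$$\|\nabla z_j\|\le\sqrt2,\qquad\|\nabla^2z_j\|_{\rm op}\le\sqrt2/r_j.\tag{3}$$
Put $\nu(x)=x/\sqrt{1+\|x\|^2}$, which is 1-Lipschitz and has norm less than $1$. For $1\le j\le J$, define $D_j:\mathbb R^d\to\mathbb R^7$ by
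$$\begin{aligned}D_j=\big(&z_{j-1},\ z_j,\ r_j(\|\nabla z_{j-1}\|^2-1),\ r_j(\|\nabla z_j\|^2-1),\\&r_j\langle\nabla z_{j-1},\nabla z_j\rangle,\ r_j\langle\nu,\nabla z_{j-1}\rangle,\ r_j\langle\nu,\nabla z_j\rangle\big).\end{aligned}$$
By (2) and (3), its components have Lipschitz constants at most $\sqrt2,\sqrt2,4,4,4,2\sqrt2,2\sqrt2$. Hence $q_j=\sqrt{b_j^2+\|D_j\|^2}$ satisfies $\|\nabla q_j\|\le\sqrt{68}<9$.

Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,3]$, $0\le\psi'\le1/2$ and $\psi(5)\ge1/2$. Define
$$p_1=q_1,\qquad p_{j+1}=q_{j+1}+b_j\,\psi(p_j/b_j).\tag{4}$$
By induction, $\|\nabla p_j\|\le18$. If $p_j\ge5b_j$, then $p_{j+1}\ge b_j/2=2Kb_{j+1}$. Therefore
$$p_{j+1}(x)\le Kb_{j+1}\ \Longrightarrow\ p_j(x)<5b_j.\tag{5}$$

Let $S_j$ be given by Lemma 4.1 with $(A,B,p,b)=(z_{j-1},z_j,p_j,b_j)$. Fix a $C^\infty$ cutoff $\chi:\mathbb R^d\to[0,1]$, equal to $1$ for $\|x\|\le R$ and to $0$ for $\|x\|\ge2R$, with $\|\nabla\chi\|\le2/R$. The PL instance is
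$$f(x)=\tfrac12(1+\|x\|^2)-\chi(x)H(x),\qquad H=z_0+\sum_{j=1}^J(S_j-z_{j-1}).$$
The stationarity instance is
$$g=\zeta\Big(\sqrt{2f/(1+0.3\eta)}\Big),$$
where $\zeta$ is a fixed nonnegative $C^\infty$ function, constant near $0$, with $0\le\zeta'\le1$ and $\zeta(s)=s$ for $s\ge1/8$.

**Lemma A.1.** *The function $f$ is $C^\infty$, vanishes at $u$, is positive elsewhere, and satisfies*
$$(1-0.3\eta)f\le\tfrac12\|\nabla f\|^2\le(1+0.3\eta)f.\tag{6}$$
*In particular, its condition number is at most $1+\eta$. The function $g$ is $C^\infty$ and 1-Lipschitz, satisfies $g(0)-\inf g\le2$, and has no $(1-\eta)$-stationary point outside $\mathcal B(u,1/4)$.*

*Proof.* Fix $x$. There are two cases.

*Case 1: $p_j(x)>Kb_j$ for all $j$.* Then $H=z_0$ near $x$. By (5), this case includes $x=u$, since $p_1(u)>1>Kb_1$.

*Case 2: there is a largest $j$ with $p_j(x)\le Kb_j$.* By (5), $p_i(x)<5b_i$ for all $i<j$. Near $x$ we thus have $S_i=z_i$ for $i<j$ and $S_i=z_{i-1}$ for $i>j$, so $H=S_j$.

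In this case (2) gives $\|D_j(x)\|\le\omega^2r_j$. The Gram matrix of $\nabla z_{j-1}(x)$ and $\nabla z_j(x)$ is therefore within $2\omega^2$ of the identity in operator norm. It follows that the vector $c_1\nabla z_{j-1}+c_2\nabla z_j$ of Lemma 4.1 has norm in $[1-2\omega^2,1+4\omega^2]$. Its inner product with $\nu$ is at most $2\omega^2$ in absolute value. Since $\|E\|\le18\omega^2$ and $\omega^2\le1/300$, we obtain at $x$
$$|H|\le\omega^2,\qquad\big|\|\nabla H\|^2-1\big|\le46\omega^2,\qquad|\langle\nu,\nabla H\rangle|\le20\omega^2.\tag{7}$$

Now write $Q=\chi H$, so that
$$\|\nabla f\|^2-2f=\|\nabla Q\|^2-1+2Q-2\langle x,\nabla Q\rangle.\tag{8}$$

Suppose that $\|x\|<R$. In Case 1, $f=\frac12\|\cdot-u\|^2$ near $x$, and (8) vanishes. In Case 2, (7) bounds the absolute value of (8) by $88\omega^2(1+\|x\|^2)$, while $2f\ge(1-2\omega^2)(1+\|x\|^2)$.

Suppose that $\|x\|\ge R$. Both cases give $|H|\le\|x\|$ and $\|\nabla H\|\le2$, hence $|Q|\le\|x\|$ and $\|\nabla Q\|\le6$. The absolute value of (8) is at most $35+14\|x\|\le15\|x\|$, while $2f\ge(\|x\|-1)^2\ge\|x\|^2/2$.

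In all cases, $\big|\|\nabla f\|^2-2f\big|\le90\omega^2\cdot2f$, which is (6). These bounds also show that $f>0$ away from $u$. The condition number is at most $(1+0.3\eta)/(1-0.3\eta)\le1+\eta$.

By (6), the argument of $\zeta$ has gradient norm in $[(1+\eta)^{-1/2},1]$ away from $u$, and $(1+\eta)^{-1/2}>1-\eta$. At a $(1-\eta)$-stationary point of $g$, this argument is therefore below $1/8$, so $f<0.011$. This occurs only in Case 1 with $\|x\|<R$, and it forces $\|x-u\|<1/4$. Finally, $f(0)\le\frac12+\omega^2$ gives $g(0)\le2$. ∎

For $1\le j\le J$, let $f^{(j)}$ be obtained by restarting (4) from $p_{j+1}=q_{j+1}$ and replacing $H$ with $z_j+\sum_{i>j}(S_i-z_{i-1})$. This function depends only on $z_j,\dots,z_J$.

Call $x$ *$j$-blind* if $\|x\|>2R$, or if $\|D_i(x)\|_\infty\le b_i$ for all $1\le i\le j$. This property depends only on $x$ and $z_0,\dots,z_j$.

**Lemma A.2.** *If $x$ is $j$-blind, then $f=f^{(j)}$ near $x$. A 1-blind point solves neither the PL problem for $f$ nor the stationarity problem for $g$ with $\varepsilon=1-\eta$.*

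*Proof.* Both claims are clear if $\|x\|>2R$. Otherwise, $q_i(x)\le\sqrt8\,b_i<3b_i$ for $i\le j$. By (4), on a neighborhood of $x$ we have $p_i=q_i<3b_i$ for $i\le j$, and $p_{j+1}=q_{j+1}$ if $j<J$. There $S_i=z_i$ for $i\le j$, which proves the first claim.

For $j=1$, the point $x$ is in Case 2, so $f(x)\ge\frac12-\omega^2>\frac12f(0)$. Also $|\langle u,x\rangle|\le b_1\le\omega^2$, so $\|x-u\|\ge1-\omega^2>3/4$. Lemma A.1 completes the proof. ∎

### Proof of Theorem 4.2

Consider an algorithm with $N$ queries, and take $J=N+1$. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. With independent uniform phases $\phi_{ji}\in[0,2\pi]$, let
$$z_j(x)=\frac{\sqrt2\,r_j}{d}\sum_{i=1}^d\cos\Big(\frac{\sqrt d\,x_i}{r_j}+\phi_{ji}\Big),\qquad1\le j\le J .$$
These functions satisfy (3).

Fix $x$ and $v$ with $\|x\|\le2R=r_0$ and $\|v\|\le1$. For every $j\ge0$, each of
$$z_j(x)/r_j,\qquad\|\nabla z_j(x)\|^2-1,\qquad\langle v,\nabla z_j(x)\rangle$$
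is a sum of independent centered terms, bounded in absolute value by numbers $a_i$ with $\sum a_i^2\le2/d$. Hoeffding's inequality [1] bounds the probability that such a sum exceeds $\tau$ in absolute value by
$$2\exp\Big(-\frac{\tau^2}{2\sum a_i^2}\Big)\le2e^{-\tau^2d/4}.$$
This covers all seven components of $D_j$. For the fifth, condition on $z_{j-1}$, take $v=\nabla z_{j-1}(x)/\sqrt2$, and use $\sqrt2\,\tau r_j\le b_j$. Thus, for every fixed $x\in\mathbb R^d$,
$$\mathbb P(x\text{ is not }j\text{-blind})\le14j\,e^{-\tau^2d/4}.\tag{9}$$

Condition on the algorithm's random seed. We may give it the germ of $f$ at each query, since this determines every local answer for $f$ or $g$. Consider the simulated run in which query $k$ is answered using $f^{(J+1-k)}$. On answers that no instance produces, the algorithm may act in any fixed way. Let $x^1,\dots,x^N$ be the queries of this run and $x^{N+1}$ its output.

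The point $x^k$ depends only on the $z_i$ with $i>J+1-k$, so it is independent of $z_0,\dots,z_{J+1-k}$. By (9), with probability at least $1-14(N+1)^2e^{-\tau^2d/4}$, every $x^k$ is $(J+1-k)$-blind. On this event, Lemma A.2 and induction on $k$ show that the true run equals the simulated run, and that it fails.

Success with probability $1/2$ on every instance therefore requires $N+1\ge\frac16e^{\tau^2d/8}$. Finally, since $1/\omega\ge17$,
$$\frac{\tau^2}{8}=\frac{\omega^8e^{-8/\omega}}{165888}\ge e^{-11/\omega}\ge e^{-200/\sqrt\eta}.\qquad∎$$

### Proof of Proposition 4.3

Use the same simulation with $z_j=\langle u_j,\cdot\rangle$ for unit vectors $u_j$, so that (3) holds. Once $x^k$ is known, choose $u_{J+1-k}$ orthogonal to $x^1,\dots,x^k$ and to the vectors already chosen. At the end, choose $u=u_0$ orthogonal to $x^1,\dots,x^{N+1}$ and to $u_1,\dots,u_{N+1}$. This is possible because $d\ge2N+3$.

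Then $D_i(x^k)=0$ for $i\le J+1-k$, so every $x^k$ is $(J+1-k)$-blind. By Lemma A.2, the algorithm fails. ∎

## Appendix B. Proof of Theorem 4.4

**The construction.** Let $\alpha_0=9\varepsilon\le1/2$, and consider an algorithm with $N$ queries. Draw $u_0,\dots,u_N$ independently and uniformly on the unit sphere, and put $s_j=-2-16j$.

Define a curve $c$ on the sphere by $c(s)=u_0$ for $s\ge s_0$ and $c(s)=u_N$ for $s\le s_N$. On $[s_j,s_{j-1}]$, it follows the shorter great-circle arc from $u_j$ to $u_{j-1}$. We use a fixed smooth time parametrization, constant near the endpoints, such that $\|c'\|\le1/4$. This is possible because $4\pi<16$. By rotation invariance, each $c(s)$ is uniform on the sphere.

Let $\alpha:\mathbb R\to[\alpha_0,\pi]$ be smooth, equal to $\alpha_0$ for $s\ge s_N$ and to $\pi$ for all sufficiently negative $s$, with $|\alpha'/\alpha|\le1/(4\pi)$. For $x\ne0$, let $s=\log\|x\|$, let $\gamma$ be the angle between $x$ and $c(s)$, and set
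$$\varphi=\min\{\pi,\ \pi\gamma/\alpha(s)\},\qquad H(x)=\|x\|\cos\varphi,\qquad H(0)=0 .$$
Near the origin, $H=\langle u_N,\cdot\rangle$. Elsewhere $\varphi$ is locally Lipschitz, and it is smooth where $0<\varphi<\pi$. Since the derivative of the cosine vanishes at $0$ and $\pi$, the function $H$ is $C^1$.

**Conditioning.** The tangential part of $\nabla H$ has norm $T=(\pi/\alpha)\sin\varphi\ge\sin\varphi$. Where $0<\varphi<\pi$, we have $|\partial_s\varphi|\le\pi/(4\alpha)+1/4\le\pi/(2\alpha)$. The radial part of $\nabla H$ is therefore $\cos\varphi+\xi$ with $|\xi|\le T/2$. Consequently,
$$\tfrac12\le\tfrac12\cos^2\varphi+\tfrac34T^2\le\|\nabla H\|^2\le(1+T/2)^2+T^2\le36/\alpha_0^2 .$$

It follows that $f=\frac12(1-H)_+^2$ has minimum $0$ and condition number at most $72/\alpha_0^2\le\varepsilon^{-2}$. The function $g=\frac{\alpha_0}6(1-H)_+$ is a stationarity instance, and $\|\nabla g\|\ge\alpha_0/(6\sqrt2)>\varepsilon$ where $H<1$.

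If $H(y)\ge1/4$, then $\|y\|>e^{-2}$, and $y$ makes an angle at most $\alpha_0/2\le1/4$ with $u_0$. A solution of the PL problem satisfies $H\ge1/4$. A solution of the stationarity problem lies within $1/2$ of a point $y$ with $\|y\|\ge H(y)\ge1$. In both cases, a solution is nonzero and makes an angle at most $1/4+\pi/6<\pi/4$ with $u_0$.

**The queries.** Fix the random seed, and simulate query $k$ as follows, with $j=N+1-k$. If $\|x^k\|<e^{s_j}$, answer using $H$, which depends there only on $u_j,\dots,u_N$. Otherwise, answer as if $H=-\|\cdot\|$.

The point $x^k$ is independent of $u_0,\dots,u_j$. Its answer is thus incorrect with probability at most the normalized measure of a spherical cap of angle $\alpha_0$. This measure is proportional to $\int_0^{\sin\alpha_0}a^{d-2}(1-a^2)^{-1/2}\,da$. Rescaling $a$ and comparing with a hemisphere bounds it by $\frac12\sin^{d-1}\alpha_0$.

The simulated output is independent of $u_0$. A cap of angle $\pi/4$ has measure at most $1/4$, since four such caps have disjoint interiors. The success probability is therefore at most $\frac14+\frac N2\alpha_0^{d-1}$. This is at least $1/2$ only if $N\ge\frac12\alpha_0^{-(d-1)}$. ∎

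## Appendix C. Upper bounds

**Lemma C.1.** *Let $g$ be Lipschitz, and suppose that all its subgradients on $\mathcal B(y,s)$ have norm at least $\ell>0$. There are unit vectors $v,w$ with*
$$g(y+sv)\le g(y)-\ell s,\qquad g(y+sw)\ge g(y)+\ell s .$$

We call such vectors *descending* and *ascending* at $(y,s)$.

*Proof.* For $0<\ell'<\ell$, minimize $g+\ell'\|\cdot-y\|$ over $\mathcal B(y,s)$. At an interior minimizer, Fermat's rule and the sum rule would give a subgradient of $g$ of norm at most $\ell'$. The minimizer thus has the form $y+sv$ with $\|v\|=1$, and $g(y+sv)+\ell's\le g(y)$. Let $\ell'\uparrow\ell$ and use compactness. To obtain $w$, apply the same argument to $-g$. ∎

### Proof of Proposition 5.2

Put $\ell=\sqrt{1-\sigma^2}\ge1-\sigma$. The bound $\sigma\le1/4200$ gives $t\le2^{-37}$.

**Comparing scales.** Let $y\in\mathcal B(x,r/2)$ and $0<s\le s'\le\min\{es,r\}$. Let $v$ be descending at $(y,s)$ and $w$ ascending at $(y,s')$. Since $g$ is 1-Lipschitz,
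$$\ell^2(s+s')^2\le\|s'w-sv\|^2=(s+s')^2-ss'\|w+v\|^2 .$$
Hence $\|w+v\|\le\sigma(s+s')/\sqrt{ss'}\le2.5\sigma$. This also applies with $s=s'$, so descending vectors at $(y,s)$ and $(y,s')$ differ by at most $5\sigma$. By iteration, descending vectors at $(y,tr)$ and $(y,r)$ differ by at most
$$5\sigma\big(1+\log(1/t)\big)=5\sigma+\tfrac1{32}.\tag{10}$$

**Comparing points.** Let $w_0$ be ascending at $(x,r)$, and put $v_0=-w_0$. Let $\xi=\|y-x\|/r\le1/2$, and let $v$ be descending at $(y,r)$. Then
$$2\ell r-\xi r\le g(x+rw_0)-g(y+rv)\le r\|w_0-v\|+\xi r .$$
It follows that
$$\|v-v_0\|^2=4-\|w_0-v\|^2\le4-4(\ell-\xi)^2\le4\sigma^2+8\xi.\tag{11}$$
Taking $y=x$ gives
$$g(x+rv_0)\le g(x)-(1-3\sigma)r.\tag{12}$$
Combining (10) and (11), and using $8\sigma\le1/32$, gives
$$g(y+trv_0)\le g(y)-tr\Big(\tfrac{15}{16}-\sqrt{8\|y-x\|/r}\Big).\tag{13}$$
For $\|y-x\|>r/2$, this inequality follows from the Lipschitz bound. So (13) holds for all $y\in\mathbb R^d$.

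**The weighted gradient.** Let $\phi(z)=g(x+hz)/h$, which is 1-Lipschitz. Let $P$ be the probability density proportional to $\exp(-\|z\|^2/2-\beta\phi(z))$. Integration by parts gives
$$\mathbb E_PZ=-\beta\,\mathbb E_P\nabla\phi,\qquad\mathbb E_P\|Z\|^2=d-\beta\,\mathbb E_P\langle Z,\nabla\phi\rangle .$$
The second identity implies $(\mathbb E_P\|Z\|^2)^{1/2}\le\sqrt d+\beta\le2\sqrt d$. Hence $\mathbb E_P\sqrt{8h\|Z\|/r}\le1/32$.

Put $a=tr/h=\beta/16$. By Jensen's inequality and (13),
$$0=\log\mathbb E_P\frac{P(Z+av_0)}{P(Z)}\ \ge\ -a\,\mathbb E_P\langle Z,v_0\rangle-\frac{a^2}2+a\beta\Big(\frac{15}{16}-\frac1{32}\Big).$$
Divide by $a\beta$ and use the first identity to obtain
$$\mathbb E_P\big[1+\langle\nabla\phi,v_0\rangle\big]\le\tfrac18.\tag{14}$$

**Sampling error.** Write $y_i=x+hZ_i$ with standard Gaussian $Z_i$, and let $W_i=e^{-\beta\phi(Z_i)}/\mathbb Ee^{-\beta\phi(Z_i)}$. Gaussian concentration [1] states that $\mathbb Ee^{\lambda(\phi-\mathbb E\phi)}\le e^{\lambda^2/2}$ for 1-Lipschitz $\phi$ and all real $\lambda$. Together with Jensen's inequality, this gives
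$$\mathbb EW_i^2\le e^{2\beta^2}=e^{2^{37}t^2d}\le e^{td}.$$
By Chebyshev's inequality, $\frac1n\sum W_i<\frac12$ has probability at most $1/64$.

The quantity $\Delta=1+\langle\widehat G,v_0\rangle$ is the average of the numbers $1+\langle\nabla\phi(Z_i),v_0\rangle\in[0,2]$, with weights proportional to $W_i$. Splitting on the event above and using (14),
$$\mathbb E\Delta\le2\cdot\tfrac18+2\cdot\tfrac1{64}=\tfrac9{32}.$$
Since $\|\widehat G\|\le1$, we have $\|\widehat G+v_0\|^2\le2\Delta$, so $\mathbb E\|\widehat G+v_0\|\le3/4$. By (12),
$$\mathbb E\,g(x^+)\le g(x)-(1-3\sigma)r+\tfrac34r\le g(x)-r/5.\qquad∎$$

### Proof of Theorem 5.3

The PL algorithms below stop if $\nabla f(x)=0$, since $x$ is then a minimizer.

**The second bound.** The unit sphere has an $\varepsilon/2$-net $\mathcal V$ with at most $(5/\varepsilon)^d$ points. Suppose that a 1-Lipschitz function has all subgradients of norm at least $\varepsilon$ on $\mathcal B(x,r)$. By Lemma C.1, the best point of $x+r\mathcal V$ decreases it by at least $\varepsilon r/2$.

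For stationarity, take $r=1/2$, and move as long as the decrease is at least $\varepsilon/4$. There are at most $8/\varepsilon$ moves, and the final point is a solution.

For the PL problem, take $r=\|\nabla f(x)\|/(2L)$, which lies in $[\varepsilon F(x)/2,F(x)/2]$. Minimizing $f$ over $x+r\mathcal V$ also minimizes $F$. By Remark 3.3, each move multiplies $F$ by at most $1-\varepsilon^2/4$. Thus $O(\varepsilon^{-2}\log(1/\delta))$ moves give relative accuracy $\delta$.

**The first bound.** If $10^{-9}<\eta\le1/2$, the second bound is at most $C\,10^{d+2}$, which implies the first after enlarging $C$. Assume now that $\eta\le10^{-9}$, and put $\sigma=6\sqrt\eta\le1/4200$. A weighted step then uses at most $257\exp(d\,e^{-1/(960\sqrt\eta)})$ samples.

*Stationarity.* Take $r=1/3$. If $x$ is not a solution, Proposition 5.2 applies, since $1-\eta\ge\sqrt{1-\sigma^2}$. The decrease $g(x)-g(x^+)$ is at most $r$ and has mean at least $r/5$. It is therefore at least $r/10$ with probability at least $1/9$.

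Try up to 50 independent steps from $x$, and move at the first that achieves this decrease. If none does, output $x$. There are at most 60 moves, so the probability of a wrong output is at most $61(8/9)^{50}<1/2$.

*The PL problem.* At the current point $x$, define
$$g(y)=\sqrt{\tfrac2L\big(f(y)-f(x)\big)+\|\nabla f(x)\|^2/\mu^2},\qquad r=g(x)/2 .$$
Values and gradients of $g$ can be computed without $f^*$. The PL conditions give $\sqrt\kappa\,F(x)\le g(x)\le\kappa F(x)$. Hence $g^2=F^2+c$ for a constant $c$ with
$$0<c\le(1-\kappa^{-2})g(x)^2\le2\eta\,g(x)^2 .$$
In particular, $g$ is $C^1$. From $\nabla g=\nabla f/(Lg)$ we get
$$\kappa^{-1}\big(1-c/g^2\big)\le\|\nabla g\|^2\le1 .$$
On $\mathcal B(x,3r/2)$ we have $g\ge g(x)/4$, so $\|\nabla g\|^2\ge(1-\eta)(1-32\eta)\ge1-\sigma^2$. Proposition 5.2 yields
$$\mathbb E\,F(x^+)\le\mathbb E\,g(x^+)\le0.9\,g(x)\le0.91\,F(x).$$
After $k$ steps from the origin, Markov's inequality gives
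$$\mathbb P\big(f(x_k)-f^*>\delta\,(f(0)-f^*)\big)\le0.91^k/\sqrt\delta .$$
So $O(\log(1/\delta))$ steps suffice. ∎
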